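# Second order analysis for Dirichlet control problems: how far the control bounds can be removed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casas and Tröltzsch showed that, under box constraints, the standard second order sufficient condition has three consequences in an $L^2$ neighborhood of a stationary control: quadratic growth, absence of other stationary points, and uniform coercivity of the second derivative. We study what remains without the box in their semilinear elliptic Dirichlet problem, with quadratic tracking and Tikhonov terms, a $C^{1,1}$ domain in $\mathbb R^n$, and a target in $L^p$, $p>n$. The first two consequences hold for every convex admissible set in $L^\infty$ and every nondecreasing $C^2$ nonlinearity. The third can fail. For nonlinearities with exponential asymptotics at both ends, we compute the loss of coercivity exactly. For the equation $\Delta y=\sinh y$ and an unconstrained stationary control $\bar u$ with positive second derivative, uniform coercivity holds on an $L^2$ ball if and only if $\|\bar u\|_\infty<4$. If $\|\bar u\|_\infty>4$ and a large bound $|u|\le\beta$ is imposed, the largest radius on which it holds has exact order $\beta^{(n+1)/2}e^{-(n-1)\beta/4}$. The examples consist of nested boundary layers.

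**AMS subject classifications.** 49K20, 35J61, 90C48

**Key words.** Dirichlet boundary control, second order optimality conditions, two-norm discrepancy, Poisson–Boltzmann equation, boundary layers

## 1. Introduction

Second order conditions are used to certify local optimality, to separate a solution from other stationary points, and to make the quadratic models of numerical methods well posed. In function spaces, each of these uses depends on the norm that defines a neighborhood. The objective is often differentiable only in $L^\infty$, while its second derivative is coercive only in $L^2$. The two-norm technique, which goes back to Ioffe [9], then gives conclusions in $L^\infty$ neighborhoods. Casas and Tröltzsch [6] obtained $L^2$ neighborhoods instead. All their applications have box constraints, and we ask how far these are needed.

We consider their Dirichlet problem,

$$\text{(P)}\qquad \min_{u\in\mathcal K}J(u)=\frac12\int_\Omega (y_u-y_d)^2\,dx+\frac\Lambda2\int_\Gamma u^2\,d\sigma,$$

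where $\mathcal K\subset L^\infty(\Gamma)$ is convex and $y_u$ solves

$$-\Delta y+f(y)=0\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma .$$

The following hypotheses hold throughout.

*Assumption (D1):* $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^{1,1}$ boundary $\Gamma$. Moreover, $\Lambda>0$ and $y_d\in L^p(\Omega)$ with $n<p<\infty$.

*Assumption (D2):* $f\in C^2(\mathbb R)$ and $f'\ge0$.

We write $\|\cdot\|_2$ for the norm of $L^2(\Gamma)$ and set $B_2(\bar u;\varepsilon)=\{u\in L^\infty(\Gamma):\|u-\bar u\|_2<\varepsilon\}$. For $\bar u\in\mathcal K$, let $\mathcal T_{\bar u}$ be the $L^2$ closure of $\{t(u-\bar u):t>0,\ u\in\mathcal K\}$, and put

$$E^\tau_{\bar u}=\{v\in\mathcal T_{\bar u}:|J'(\bar u)v|\le\tau\|v\|_2\},\qquad C_{\bar u}=E^0_{\bar u}.$$

The standard sufficient condition is

$$J'(\bar u)(u-\bar u)\ge0\quad\forall u\in\mathcal K,\qquad J''(\bar u)v^2>0\quad\forall v\in C_{\bar u}\setminus\{0\}. \tag{1.1}$$

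A control satisfying the first inequality is called stationary.

**Theorem 1.1** ([6, Theorems 2.3 and 2.7, Corollary 2.6, §4]). *Let $\mathcal K=\{u:\alpha\le u\le\beta\}$ with finite $\alpha<\beta$, and let $\bar u$ satisfy (1.1). Then there are $\varepsilon,\delta,\tau>0$ such that:*

- **(Q)** *$J(u)\ge J(\bar u)+\frac\delta2\|u-\bar u\|_2^2$ for all $u\in\mathcal K\cap B_2(\bar u;\varepsilon)$;*
- **(I)** *$\bar u$ is the only stationary point in $\mathcal K\cap B_2(\bar u;\varepsilon)$;*
- **(C)** *$J''(u)v^2\ge\delta\|v\|_2^2$ for all $u\in\mathcal K\cap B_2(\bar u;\varepsilon)$ and $v\in E^\tau_{\bar u}$.*

This theorem needs only $p>n/2$ and $p\ge2$. We use $p>n$ so that the adjoint state has a continuous normal derivative.

In [6], the three statements follow from a single set of abstract hypotheses. The next example indicates why they may part company when the controls can be large.

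**Example 1.2.** For $0<\mu<1$, the function $\log\big(8\mu(1-\mu|x|^2)^{-2}\big)$ solves $\Delta y=e^y$ in the unit disc. Its value $\Psi$ at the center, as a function of its constant boundary value, satisfies

$$\Psi'=\frac{1-\mu}{1+\mu},\qquad \Psi''=-\tfrac12\Psi'(1-\Psi'^2),\qquad \min\Psi''=-\frac1{3\sqrt3}.$$

Shrinking the disc to radius $\ell$ only adds $2\log(1/\ell)$ to the solution. So the response to the boundary value remains nonlinear on arbitrarily small scales, at a logarithmic price in amplitude.

This suggests that a small $L^2$ perturbation can change $J''$ by a fixed amount. It does, but the example suggests the wrong constant. Nesting many boundary layers raises $1/(3\sqrt3)$ to $1/4$, and no configuration gives more. Our results are as follows.

1. (Q) and (I) hold for every convex $\mathcal K\subset L^\infty(\Gamma)$, with no growth condition on $f$ (Theorem 3.1).

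2. Let $\lambda(u)=\inf\{J''(u)v^2:\|v\|_2=1\}$. Suppose that $f''/f'\to\pm\gamma_\pm$ at $\pm\infty$, with $0<\gamma_\pm<\infty$. Then, for every $\bar u\in L^\infty(\Gamma)$ with adjoint state $\bar\varphi$,
$$\lim_{\varepsilon\to0}\ \inf_{B_2(\bar u;\varepsilon)}\lambda=\min\{\lambda(\bar u),\,\Lambda-\Theta\}, \tag{1.2}$$
where
$$\Theta=\frac14\max_\Gamma\max\{\gamma_+a,\,-\gamma_-a\},\qquad a=-\partial_\nu\bar\varphi \tag{1.3}$$
(Corollary 6.2). There is no loss for polynomial $f$. For $f(t)=te^{t^2}$ the loss is infinite unless $a\equiv0$.

3. Let $f=\sinh$ and $\mathcal K=L^\infty(\Gamma)$, and assume (1.1). Then (C) holds if and only if $\|\bar u\|_\infty<4$. The threshold does not depend on $\Omega$, $n$, $\Lambda$ or $y_d$. Above it, the best radius in (C) for the box $[-\beta,\beta]$ has order $\beta^{(n+1)/2}e^{-(n-1)\beta/4}$ as $\beta\to\infty$ (Theorem 7.1).

Second order conditions with infinite control bounds are known for distributed elliptic controls in dimension at most three; see Casas, Mateos and Rösch [4] and Vexler [13]. There, $L^2$ controls produce bounded states, which is false for (P) in every dimension $n\ge2$. Casas and Wachsmuth [7] proved existence and boundedness of unconstrained minimizers for parabolic distributed and elliptic Neumann problems in arbitrary dimension. Ahmad Ali, Deckelnick and Hinze [1] combined a bound on $f''$ in terms of $f'$ with a threshold for the adjoint state to certify global optimality of distributed controls. We know of no earlier result of the form (1.2).

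In §2 we prove two estimates that are uniform in the coefficient of the linearized equation. They give (Q) and (I) in §3, and the upper bound for the loss of coercivity in §4. The nested layers are built in §5 and inserted into (P) in §6. The Poisson–Boltzmann equation is treated in §7.

## 2. Estimates for the linearized equation

Let $d(x)=\operatorname{dist}(x,\Gamma)$ and $\Omega_\rho=\{x\in\Omega:d(x)<\rho\}$. Let $P$ denote harmonic extension from $\Gamma$. For $0\le V\in L^\infty(\Omega)$, let $G_V$ be the Green operator of $-\Delta+V$ with zero boundary values; it is symmetric. Then $S_Vv=Pv-G_V(VPv)$ solves $(-\Delta+V)z=0$ with boundary values $v$.

We use standard elliptic theory [8]. For $g,v\ge0$,

$$0\le G_Vg\le G_0g,\qquad 0\le S_Vv\le Pv,\qquad G_VV\le1,\qquad cd\le G_01\le Cd. \tag{2.1}$$

For $g\in L^p(\Omega)$ and $v\in L^1(\Gamma)$,

$$\|G_0g\|_{C^1(\bar\Omega)}\le C\|g\|_{L^p(\Omega)},\qquad \int_\Omega g\,Pv=-\int_\Gamma v\,\partial_\nu G_0g. \tag{2.2}$$

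The Poisson kernel at $(x,\xi)\in\Omega\times\Gamma$ is at most $Cd(x)|x-\xi|^{-n}$; see [14]. Hence

$$(Pv)^2\le P(v^2)\le Cd^{1-n}\|v\|_2^2. \tag{2.3}$$

For small $\rho$, put $\psi_\rho=d-d^2/(2\rho)$ in $\Omega_\rho$ and $\psi_\rho=\rho/2$ elsewhere. Since $d$ is $C^{1,1}$ near $\Gamma$, we have $\psi_\rho\in W^{2,\infty}(\Omega)$, $\partial_\nu\psi_\rho=-1$, and $-\Delta\psi_\rho=(\rho^{-1}+O(1))1_{\Omega_\rho}\ge0$. It follows that, for all $\rho>0$,

$$G_01_{\Omega_\rho}\le C\rho\min\{d,\rho\},\qquad \int_{\Omega_\rho}P(v^2)\le C\rho\|v\|_2^2. \tag{2.4}$$

In particular, $P$ and $S_V$ are compact from $L^2(\Gamma)$ to $L^2(\Omega)$. Summing (2.4) over dyadic values of $\rho$ gives, for $\ell>0$ and $0<\alpha<1$,

$$G_0[(1+d/\ell)^{-3}]\le C\ell^2,\qquad \int_\Omega(1+d/\ell)^{-3}P(v^2)\le C\ell\|v\|_2^2, \tag{2.5}$$

$$G_0[d^{-\alpha}]\le C_\alpha d,\qquad \int_{\Omega_\rho}d^{-\alpha}P(v^2)\le C_\alpha\rho^{1-\alpha}\|v\|_2^2. \tag{2.6}$$

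For small $\rho$, the function $(d+d^2/\rho)/(4\rho)$ is subharmonic in $\Omega_\rho$. Comparison with it shows that

$$0\le g\le1\ \text{ and }\ Pg\le\tfrac12\text{ on }\{d\ge\rho\}\quad\Longrightarrow\quad 1-Pg\ge\tfrac14\min\{d/\rho,1\}. \tag{2.7}$$

We take the following facts from [5] and [6, Theorems 4.1–4.3]. Each $u\in L^\infty(\Gamma)$ has a unique bounded state, and $y_u=Pu-G_0f(y_u)$. The functional $J$ is of class $C^2$ on $L^\infty(\Gamma)$. With $V=f'(y_u)$ and $\varphi_u=G_V(y_u-y_d)\in C^1(\bar\Omega)$,

$$J'(u)v=\Lambda\int_\Gamma uv+\int_\Omega(y_u-y_d)S_Vv=\int_\Gamma(\Lambda u-\partial_\nu\varphi_u)v, \tag{2.8}$$

$$J''(u)v^2=\Lambda\|v\|_2^2+\int_\Omega\big[1-\varphi_uf''(y_u)\big](S_Vv)^2. \tag{2.9}$$

The sign of the term containing $\varphi_u$ in (2.9) follows from [6, (4.6) and (4.9)]. Both forms extend continuously to $v\in L^2(\Gamma)$.

The next lemma takes over the role of the control bounds.

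**Lemma 2.1.** *Let $0\le V\in L^\infty(\Omega)$ and $g,v\in L^2(\Gamma)$. Then*

$$G_V\big[V(S_Vv)^2\big]\le\tfrac14P(v^2), \tag{2.10}$$

$$\int_\Omega d\,(1+V)\,|Pg|\,|S_Vv|\le C\|g\|_2\|v\|_2, \tag{2.11}$$

*where $C$ depends only on $\Omega$.*

*Proof.* By density, we may take $g$ and $v$ continuous, with $v\not\equiv0$. For $B>0$, convexity of $(A,B)\mapsto A^2/B$ gives

$$\Delta(A^2/B)\ge2(A/B)\Delta A-(A/B)^2\Delta B. \tag{2.12}$$

Put $z=S_Vv$, $A=S_V(v^2)$, $B=P(v^2)$ and $D=S_{2V}(v^2)$. The function $z^2$ is a subsolution for $-\Delta+2V$. By (2.12), so is $A^2/B$, which is at most $A$. The maximum principle gives $z^2\le D$ and $A^2/B\le D$. Since $(-\Delta+V)(A-D)=VD$,

$$G_V(Vz^2)\le G_V(VD)=A-D\le A-A^2/B\le B/4.$$

This is (2.10).

Next put $s=S_V1\in[0,1]$ and $h=Pg$. By (2.12), $\Delta\big(h^2/(2-s)\big)\ge Vsh^2/4$. The function $h^2/(2-s)$ is nonnegative and has boundary values $g^2$. Hence $G_0(Vsh^2)\le4P(g^2)$. Also $G_0(VA)=B-A\le P(v^2)$. Integrating these inequalities and using (2.1) and (2.4), we get

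$$\int_\Omega dVsh^2\le C\|g\|_2^2,\qquad \int_\Omega dVA\le C\|v\|_2^2.$$

Positivity of $S_V$ implies $z^2\le sA$. The Cauchy–Schwarz inequality now bounds the part of (2.11) containing $V$. The remaining part follows from the boundedness of $P$. $\square$

The test function $h^2/(2-s)$ is a variant of the one in Uchiyama's lemma on Carleson measures; see [12].

## 3. Quadratic growth and local uniqueness

From now on, $\bar y$ and $\bar\varphi$ are the state and adjoint state of a fixed $\bar u\in L^\infty(\Gamma)$, and $\bar V=f'(\bar y)$. Note that $|\bar\varphi|\le Cd$.

**Theorem 3.1.** *Assume (D1) and (D2). Let $\mathcal K\subset L^\infty(\Gamma)$ be convex and let $\bar u\in\mathcal K$ satisfy (1.1). Then there are $\varepsilon,\delta>0$ such that*

$$J'(u)(u-\bar u)\ge\delta\|u-\bar u\|_2^2\qquad\forall u\in\mathcal K\cap B_2(\bar u;\varepsilon). \tag{3.1}$$

*In particular, (Q) and (I) hold.*

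For a sequence $u_k\in L^\infty(\Gamma)$ with states $y_k$ and adjoint states $\varphi_k$, we write

$$h_k=P|u_k-\bar u|,\qquad V_k=f'(y_k),\qquad W_k=\int_0^1f'(\bar y+t(y_k-\bar y))\,dt.$$

Then $y_k-\bar y=S_{W_k}(u_k-\bar u)$, so $|y_k-\bar y|\le h_k$.

**Lemma 3.2.** *If $\|u_k-\bar u\|_2\to0$ and $v_k\rightharpoonup v$ in $L^2(\Gamma)$, then $S_{V_k}v_k$ and $S_{W_k}v_k$ converge to $S_{\bar V}v$ in $L^2(\Omega)$.*

*Proof.* Considering $\{h_k\le1\}$ and $\{h_k>1\}$ separately, we find $|V_k-\bar V|\le Ch_k(1+V_k)$. Moreover,

$$S_{V_k}v_k-S_{\bar V}v_k=G_{\bar V}\big[(\bar V-V_k)S_{V_k}v_k\big]. \tag{3.2}$$

By (2.1) and (2.11), this function has $L^1(\Omega)$ norm at most $C\|u_k-\bar u\|_2\|v_k\|_2$. Thus $S_{V_k}v_k\to S_{\bar V}v$ in $L^1(\Omega)$. The majorants $P|v_k|$ are precompact in $L^2(\Omega)$, so Vitali's theorem gives convergence in $L^2(\Omega)$. The same argument applies to $W_k$. $\square$

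*Proof of Theorem 3.1.* Let $v=u-\bar u$ and $V=f'(y_u)$. From (2.8) and (3.2),

$$J'(u)v=J'(\bar u)v+\Lambda\|v\|_2^2+\int_\Omega(y_u-\bar y)S_Vv-\int_\Omega\bar\varphi\,(V-\bar V)S_Vv. \tag{3.3}$$

Suppose that (3.1) fails. Then there are $u_k\in\mathcal K$ with $0<t_k=\|u_k-\bar u\|_2\to0$ and $J'(u_k)(u_k-\bar u)<t_k^2/k$. We may assume that $v_k=(u_k-\bar u)/t_k\rightharpoonup v\in\mathcal T_{\bar u}$. By Lemma 3.2, both $z_k=S_{V_k}v_k$ and $w_k=(y_k-\bar y)/t_k$ tend to $\bar z=S_{\bar V}v$ in $L^2(\Omega)$.

Fix $m\ge1$. By (2.11),

$$\int_{\{h_k>m\}}|\bar\varphi|\,\frac{|V_k-\bar V|}{t_k}\,|z_k|\le\frac Cm\int_\Omega d(1+V_k)\,P|v_k|\,|z_k|\le\frac Cm.$$

On $\{h_k\le m\}$ we write $(V_k-\bar V)/t_k=c_kw_k$, with $c_k=\int_0^1f''(\bar y+t(y_k-\bar y))\,dt$. The functions $c_k1_{\{h_k\le m\}}$ are uniformly bounded, and by (2.3) they tend pointwise to $f''(\bar y)$. Letting first $k\to\infty$ and then $m\to\infty$, we obtain

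$$\int_\Omega\bar\varphi\,\frac{V_k-\bar V}{t_k}\,z_k\to\int_\Omega\bar\varphi f''(\bar y)\bar z^2.$$

Hence (3.3) gives

$$\frac1k>\frac{J'(\bar u)v_k}{t_k}+J''(\bar u)v^2+\Lambda(1-\|v\|_2^2)+o(1).$$

Since $J'(\bar u)v_k\ge0$, it follows that $v\in C_{\bar u}$ and $J''(\bar u)v^2+\Lambda(1-\|v\|_2^2)\le0$. This contradicts (1.1) if $v\ne0$, and $\Lambda>0$ if $v=0$.

Integrating (3.1) along the segment from $\bar u$ to $u$ gives (Q). A stationary point $u$ satisfies $J'(u)(u-\bar u)\le0$, which gives (I). $\square$

## 4. An upper bound for the loss of coercivity

In this section we add a growth hypothesis.

*Assumption (D3):* There are $c>0$ and $q>2$ such that $f'(t)\ge c|t|^q$ for large $|t|$, and the numbers

$$\gamma_\pm=\limsup_{|t|\to\infty}\frac{\pm f''(t)}{f'(t)}$$

are finite.

Since $f'\to\infty$ at both ends, $\gamma_\pm\ge0$. We define $a$ and $\Theta$ by (1.3).

**Theorem 4.1.** *Assume (D1)–(D3). Let $u_k\in L^\infty(\Gamma)$, $\|u_k-\bar u\|_2\to0$, and $v_k\rightharpoonup v$ in $L^2(\Gamma)$. Then*

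$$J''(u_k)v_k^2\ge J''(\bar u)v^2+(\Lambda-\Theta)\|v_k-v\|_2^2+o(1). \tag{4.1}$$

*Proof. Step 1: the adjoint states.* The Keller–Osserman estimate [10, 11] states that, if $tf(t)\ge c|t|^{q+2}$ for large $|t|$, every solution of $\Delta y=f(y)$ in $\Omega$ satisfies $|y|\le Cd^{-2/q}$. Thus $|y_k-y_d|\le F:=Cd^{-2/q}+|y_d|$. By (2.2) and (2.6),

$$|\varphi_k|\le Cd,\qquad \int_{\Omega_\sigma}F\,P(w^2)\le\omega(\sigma)\|w\|_2^2, \tag{4.2}$$

where $\omega(\sigma)\to0$ as $\sigma\to0$. By (2.3),

$$\Sigma_k:=\{h_k>1\}\subset\Omega_{\rho_k},\qquad \rho_k=C\|u_k-\bar u\|_2^{2/(n-1)}\to0. \tag{4.3}$$

Let $g\in L^p(\Omega)$. We have $|G_{\bar V}g|\le Cd$ and $|V_k-\bar V|\le Ch_k+V_k1_{\Sigma_k}$. Hence (2.1) yields

$$|G_{V_k}g-G_{\bar V}g|=\big|G_{V_k}[(\bar V-V_k)G_{\bar V}g]\big|\le CG_0h_k+C\rho_k.$$

Since $h_k\to0$ in $L^2(\Omega)$ and locally uniformly, $G_0h_k\to0$ locally uniformly. Therefore

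$$G_{V_k}g\to G_{\bar V}g\quad\text{and}\quad\varphi_k\to\bar\varphi\qquad\text{locally uniformly in }\Omega. \tag{4.4}$$

*Step 2: separating the boundary layer.* Define

$$D_k(w)=\int_{\Sigma_k}\varphi_kf''(y_k)(S_{V_k}w)^2,\qquad \hat D_k(w)=\int_{\Sigma_k}d(1+V_k)(S_{V_k}w)^2.$$

By (D3), (4.2) and (2.11), $|D_k(w)|\le C\hat D_k(w)\le C\|w\|_2^2$. For bounded $w$, (2.11) also gives

$$\hat D_k(w)\le\|w\|_\infty\int_\Omega d(1+V_k)h_k|S_{V_k}w|\to0.$$

By density, $\hat D_k(v)\to0$. The Cauchy–Schwarz inequality then gives $D_k(v_k)-D_k(v_k-v)\to0$.

The functions $\varphi_kf''(y_k)1_{\Omega\setminus\Sigma_k}$ are uniformly bounded and tend pointwise to $\bar\varphi f''(\bar y)$. With Lemma 3.2 and (2.9), we arrive at

$$J''(u_k)v_k^2=J''(\bar u)v^2+\Lambda\|v_k-v\|_2^2-D_k(v_k-v)+o(1). \tag{4.5}$$

*Step 3: the bound for $D_k$.* Fix $\gamma'_\pm>\gamma_\pm$, put $j(t)=\max\{\gamma'_+t,-\gamma'_-t\}$, and fix $A>\max_\Gamma j(a)$. By (D3) and (4.2),

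$$\varphi_kf''(y_k)\le j(\varphi_k)V_k+C.$$

For small $\rho$, let $g=(-\Delta+\bar V)\psi_\rho\ge0$. Then $G_{\bar V}g=\psi_\rho$, and (2.2) gives

$$\int_\Omega g\,P(w^2)\le(1+C\rho)\|w\|_2^2.$$

Since $\bar\varphi\in C^1(\bar\Omega)$, we have $j(\bar\varphi)<A\psi_\rho$ on $\{d=\sigma\}$ for every sufficiently small $\sigma>0$. Fix such a $\sigma$. By (4.4), $j(\varphi_k)<AG_{V_k}g$ on $\{d=\sigma\}$ for large $k$. Applying the maximum principle in $\Omega_\sigma$ to $\gamma'_+\varphi_k$ and to $-\gamma'_-\varphi_k$, we get

$$j(\varphi_k)\le G_{V_k}\big[Ag+C1_{\Omega_\sigma}F\big]\qquad\text{in }\Omega_\sigma.$$

For large $k$ we also have $\Sigma_k\subset\Omega_\sigma$. The symmetry of $G_{V_k}$, together with (2.10) and (2.4), now gives

$$D_k(w)\le\frac14\int_\Omega\big(Ag+C1_{\Omega_\sigma}F\big)P(w^2)+C\rho_k\|w\|_2^2\le\Big[\frac A4(1+C\rho)+C\omega(\sigma)+C\rho_k\Big]\|w\|_2^2.$$

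Let $k\to\infty$, $\sigma\to0$ and $\rho\to0$, in this order. Then let $A\downarrow\max_\Gamma j(a)$ and $\gamma'_\pm\downarrow\gamma_\pm$. We obtain

$$\limsup_{k\to\infty}\ \sup_{\|w\|_2=1}D_k(w)\le\Theta,$$

and (4.1) follows from (4.5). $\square$

**Corollary 4.2.** *Assume (D1)–(D3) and (1.1), with $\mathcal K$ convex. If $\Theta<\Lambda$, then (C) holds.*

*Proof.* Otherwise there are $u_k\in\mathcal K$ with $\|u_k-\bar u\|_2\to0$ and unit vectors $v_k\in E^{1/k}_{\bar u}$ with $J''(u_k)v_k^2<1/k$. A subsequence of $v_k$ converges weakly to some $v\in C_{\bar u}$. By (4.1), $J''(\bar u)v^2+(\Lambda-\Theta)(1-\|v\|_2^2)\le0$, which is impossible. $\square$

**Remark 4.3.** Both results hold with $\Theta=0$ for every nondecreasing polynomial $f$. In degree at most one, $J''$ is constant. In degree at least five, (D3) holds with $\gamma_\pm=0$. In degree three, $|y_k|\le C/d$, and dyadic summation of (2.4) gives $|\varphi_k|\le Cd^{1/2}$. Then $|\varphi_kf''(y_k)|\le Cd^{-1/2}$, so $|D_k(w)|\le C\rho_k^{1/2}\|w\|_2^2$ by (2.6). The treatment of $\Omega\setminus\Sigma_k$ is unchanged.

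## 5. Nested boundary layers for the Liouville equation

The coefficient $V$ in (2.10) is arbitrary, whereas in (P) it must equal $f'(y_u)$. We now show that this restriction does not improve the constant $1/4$. Inserting oscillations at successively finer scales is an idea from reiterated homogenization [2]. Here each insertion performs one Euler step for $\dot t=-e^t$.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $Q=\mathbb T\times(0,\infty)$, and write $\langle g\rangle=\frac1{2\pi}\int_Qg\,d\theta\,ds$. For $U\in C^\infty(\mathbb T)$, let $\eta_U$ solve $\Delta\eta=e^\eta$ in the unit disc with boundary values $U$. Define

$$Y_U(\theta,s)=\eta_U(e^{-s+i\theta})-2s,\qquad \Psi(U)=\eta_U(0).$$

Then $\Delta Y_U=e^{Y_U}$ in $Q$. The function $Y_U+2s$ is bounded and tends to $\Psi(U)$ as $s\to\infty$. For constant data $c$, comparison gives $c-e^c/4\le\Psi(c)\le c$.

Given $Y=Y_U$, let $Z$ and $\phi$ be the solutions of $\Delta w=e^Yw$ in $Q$ such that $Z=1$ and $\phi=0$ at $s=0$, and $Z$ and $\phi-s$ are bounded. In the disc, $\phi/(2\pi)\ge0$ is the Green function of $-\Delta+e^{\eta_U}$ with pole at the origin. Differentiating the equation twice with respect to the boundary value therefore gives

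$$-\frac{d^2}{dt^2}\Psi(U+t)\Big|_{t=0}=\langle\phi e^YZ^2\rangle. \tag{5.1}$$

**Proposition 5.1.** *For every $\kappa<1/4$ there is $U\in C^\infty(\mathbb T)$ with $\langle\phi e^YZ^2\rangle>\kappa$.*

*Proof.* The time-one map of $\dot t=-e^t$ is $\Phi_*(t)=-\log(1+e^{-t})$, and $\Phi_*''(0)=-1/4$. Choose $\delta\in(0,1)$ such that

$$\Phi_*(\delta)-2\Phi_*(0)+\Phi_*(-\delta)<-\kappa\delta^2.$$

For a positive integer $N$, put $\Phi(t)=t-e^t/N$. The points $\Phi^j(t)$ with $0\le j\le N$ and $t\in\{-\delta,0,\delta\}$ form a finite subset of $(-\infty,1]$. Start with $U^0\equiv-N$. Lemma 5.2 below, with $\tau=1/N$, provides successively $U^1,\dots,U^N$ such that

$$\big|\Psi(U^{j+1}+t)-\Psi(U^j+\Phi(t))\big|\le 8C_0N^{-2}$$

for all $t$ in this finite set. Summing along the three orbits, we find for $t\in\{-\delta,0,\delta\}$ that

$$\Psi(U^N+t)=-N+\Phi^N(t)+O(1/N)=-N+\Phi_*(t)+o(1).$$

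The last equality is the convergence of Euler's method. For large $N$, the second difference of $t\mapsto\Psi(U^N+t)$ at these three points is less than $-\kappa\delta^2$. So its second derivative is less than $-\kappa$ at some $t_0$. By (5.1), $U=U^N+t_0$ has the required property. $\square$

**Lemma 5.2.** *There is an absolute constant $C_0$ with the following property. For all $U\in C^\infty(\mathbb T)$ and $\tau>0$ there are $U_m\in C^\infty(\mathbb T)$ such that*

$$\limsup_{m\to\infty}\big|\Psi(U_m+t)-\Psi(U+t-\tau e^t)\big|\le C_0\tau^2e^{2t}\qquad\forall t\in\mathbb R.$$

*Proof.* Let $\mathcal G$ be the Green operator of $-\Delta$ on $Q$, for bounded solutions vanishing at $s=0$. We apply it only to functions $g=O(e^{-2s})$. It satisfies

$$\mathcal Gg(\infty)=\langle sg\rangle,\qquad |\mathcal Gg|\le\int_0^\infty s\,\sup_\theta|g(\theta,s)|\,ds. \tag{5.2}$$

*Step 1: the oscillation.* Fix once and for all $\chi\in C^\infty(\mathbb T)$ with mean zero and $\chi\le1$, such that $I=\{\chi=1\}$ has positive measure. Its bounded harmonic extension $X$ satisfies $|X|+|\nabla X|\le Ce^{-s}$. Harnack's inequality in the disc gives

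$$1-X(\theta,s)\ge\tanh(s/2).$$

In particular, $k(\theta)=-\partial_sX(\theta,0)\ge1/2$ on $I$. Put $c_0=\frac1{2\pi}\int_Ik^{-2}\,d\theta>0$ and $\tau'=\tau/c_0$.

For a large integer $m$, set $L=2\log m$ and

$$A_m(\theta)=\log(\tau'm^2L^2)-U(\theta),\qquad H_m(\theta,s)=A_m(\theta)X(m\theta,ms),\qquad U_m=U+H_m(\cdot,0).$$

The derivatives of $A_m$ do not depend on $m$, so $|\Delta H_m|\le Cme^{-ms}$. By (5.2), the bounded harmonic function $\tilde H_m$ with the same boundary values as $H_m$ satisfies

$$|\tilde H_m-H_m|\le C/m.$$

We have $A_m/L\to1$ uniformly, and $\tanh(1/2)>1/3$. Hence, for large $m$,

$$e^{U+H_m}=\tau'm^2L^2e^{-A_m(1-X(m\theta,ms))}\le\tau'm^2L^2e^{-\frac L3\min\{ms,1\}}. \tag{5.3}$$

*Step 2: the strength of the layer.* Let $\mu_m=e^{U+H_m}1_{\{s<1/m\}}$ and $\pi_m=\mathcal G\mu_m$. By (5.2) and (5.3),

$$0\le\pi_m\le9\tau',\qquad \langle s\mu_m\rangle\le9\tau'. \tag{5.4}$$

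The substitution $\sigma=mLs$ gives

$$\int_0^\infty s\mu_m\,ds=\tau'\int_0^L\sigma\exp\big(-A_m(\theta)[1-X(m\theta,\sigma/L)]\big)\,d\sigma.$$

Replacing $A_m(\theta)$ by its maximum or its minimum bounds this expression from below or above by a function of $\vartheta=m\theta$ alone. As $m\to\infty$, the quantity $L[1-X(\vartheta,\sigma/L)]$ tends to $k(\vartheta)\sigma$ for $\vartheta\in I$, and to $+\infty$ otherwise. By dominated convergence, both bounds tend to $\tau'k^{-2}1_I$ in $L^1(\mathbb T,d\vartheta)$.

Periodic averaging now shows that the measures $s\mu_m\,d\theta\,ds$ converge weakly to $\tau\,d\theta$ on $\{s=0\}$. For a fixed interior pole, the Green function divided by $s$ extends continuously to $s=0$, where it equals the Poisson kernel. Consequently,

$$\pi_m\to\tau\qquad\text{at every point of }Q\text{ and at }s=\infty. \tag{5.5}$$

*Step 3: an approximate solution.* Fix $t$ and put

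$$Y^*=Y_{U+t-\tau e^t},\qquad \hat Y_m=Y^*+\tilde H_m+e^t(\tau-\pi_m).$$

The boundary values of $\hat Y_m$ are $U_m+t$. By (5.5), the value of $\hat Y_m+2s$ at $s=\infty$ is $\Psi(U+t-\tau e^t)+o(1)$. The residual is

$$\mathcal R_m=\Delta\hat Y_m-e^{\hat Y_m}=e^{Y^*}+e^t\mu_m-e^{\hat Y_m}.$$

Since the exponential is increasing, the maximum principle gives $|\hat Y_m-Y_{U_m+t}|\le\mathcal G|\mathcal R_m|$. By (5.2), it remains to estimate $\langle s|\mathcal R_m|\rangle$. We use three regions.

For $s<1/m$ we have $Y^*=U+t-\tau e^t+O(1/m)$. Hence $e^{\hat Y_m}=e^t\mu_m\exp(-e^t\pi_m+O(1/m))$, and

$$|\mathcal R_m|\le C+e^t\mu_m\big(e^t\pi_m+C/m\big).$$

By (5.4), this region contributes at most $81\tau'^2e^{2t}+o(1)$.

For $1/m\le s\le L/m$, (5.3) gives $|\mathcal R_m|\le C+Cm^2L^2e^{-L/3}$. This region contributes $O(L^2m^{-2}+L^4e^{-L/3})=o(1)$.

For $s>L/m$ we have $|\tilde H_m|\le CLe^{-L}+C/m$ and

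$$\mathcal R_m=e^{Y^*}\big(1-\exp(\tilde H_m+e^t(\tau-\pi_m))\big).$$

This is bounded by $Ce^{-2s}$ and tends to zero pointwise by (5.5). So this region contributes $o(1)$.

The lemma follows with $C_0=81/c_0^2$. $\square$

## 6. The loss of coercivity is attained

The construction needs a hypothesis at one end of the real line only.

*Assumption (E):* $f(t)$ and $f'(t)$ are positive for large $t$, and as $t\to+\infty$,

$$\frac{ff''}{f'^2}\to1,\qquad \frac{f'}{f}\to\gamma\in(0,+\infty].$$

**Theorem 6.1.** *Assume (D1), (D2) and (E). Let $\bar u\in L^\infty(\Gamma)$, let $x_0\in\Gamma$ satisfy $a_0=-\partial_\nu\bar\varphi(x_0)>0$, and let $0<\vartheta<\gamma a_0/4$. Then there is $C>0$ such that, for every sufficiently large $M$, some $u_M\in L^\infty(\Gamma)$ satisfies*

$$\bar u\le u_M\le M+C,\qquad \|u_M-\bar u\|_2\le CM\left(\frac{M\sqrt{f'(M)}}{f(M)}\right)^{\frac{n-1}2},\qquad \lambda(u_M)\le\Lambda-\vartheta. \tag{6.1}$$

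*The bound for $\|u_M-\bar u\|_2$ tends to zero as $M\to\infty$.*

*Proof.* Choose $\kappa\in(0,1/4)$ with $\vartheta<\gamma a_0\kappa$, and take $U,Y,\phi,Z$ from Proposition 5.1. Choose coordinates in which $x_0=0$ and the inner normal at $x_0$ is $e_n$. We regard $Y,\phi,Z$ as functions of $(\xi_1,\xi_n)$ on the half-space $\mathbb H=\{\xi=(\xi',\xi_n):\xi_n>0\}$.

*Step 1: scales.* The following estimates are standard for rapidly varying functions [3, §3.10]. Put $b(t)=f(t)/f'(t)$ and $F_j=f/b^j$ for $j=0,1,2$. By (E),

$$b\to1/\gamma,\qquad b'\to0,\qquad f^{(j)}/F_j\to1,\qquad (\log F_j)'=(1-jb')/b.$$

From now on we abbreviate

$$b=b(M),\qquad \ell=f'(M)^{-1/2},\qquad N=M/b,$$

so that $F_j(M)=b^{1-j}\ell^{-2}$. Integration of $(\log F_j)'$ gives

$$f^{(j)}(M+tb)/F_j(M)\to e^t\qquad\text{locally uniformly in }t. \tag{6.2}$$

Given $r\ge1$, choose $t_r$ so large that $|b'|\le1/(4r)$ on $[t_r,\infty)$. Integration also gives

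$$F_j(M-tb)\le F_j(M)\Big(1+\frac t{4r}\Big)^{-2r}\qquad\text{if }t\ge0\text{ and }M-tb\ge t_r. \tag{6.3}$$

Taking $j=1$ and $M-tb=t_r$, and recalling that $b$ is bounded, we obtain

$$M\le CN,\qquad \ell\le C_rN^{-r}\quad\text{for every }r\geq1. \tag{6.4}$$

*Step 2: the control.* Let $\omega_R=P1_{\Gamma\cap B_R}$, where $B_R$ is the Euclidean ball centered at $0$. The bound for the Poisson kernel and (2.7) give, for small $R$,

$$\omega_R\le C(R/d)^{n-1},\qquad 1-\omega_R\ge c\min\{d/R,1\}. \tag{6.5}$$

The harmonic function $1-\omega_R$ lies in $[0,1]$ and vanishes on $\Gamma\cap B_R$. The boundary $C^{1,1/2}$ estimate [8], rescaled to $B_R$, yields

$$|1-\omega_R(x)-k(R)x_n|\le C(|x|/R)^{3/2}\qquad\text{in }\Omega\cap B_{R/2}, \tag{6.6}$$

with $k(R)\le C/R$. By (6.5), $k(R)\ge c/R$. The kernel bound also shows that $k(R)$ is continuous for small $R$. Since $N\ell\to0$, we can choose $R=R(M)$ such that

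$$k(R)=\frac2{N\ell},\qquad cN\ell\le R\le CN\ell.$$

Define

$$u_M(x)=\begin{cases}M+b\,U(x_1/\ell)&\text{on }\Gamma\cap B_R,\\ \bar u(x)&\text{on }\Gamma\setminus B_R.\end{cases}$$

Since $N\ell=M\sqrt{f'(M)}/f(M)$, the first two assertions of (6.1) hold. The bound for the norm tends to zero by (6.4). Moreover,

$$|Pu_M-M\omega_R|\le Cb+C(1-\omega_R). \tag{6.7}$$

*Step 3: global bounds.* Let $y_M$ and $\varphi_M$ be the state and adjoint state of $u_M$, and let $V_M=f'(y_M)$. Comparison gives

$$\bar y\le y_M\le\bar y+CM\omega_R.$$

Thus $y_M$ is uniformly bounded on $\{d\ge MR\}$. Also $f(y_M)\ge-C$, so $y_M\le Pu_M+Cd$. By (6.5) and (6.7),

$$y_M\le M+Cb-cb\min\{d/\ell,N\}.$$

On $\{d<MR\}$ we have $d/\ell\le CN^2$, and therefore $y_M\le M+Cb-cb\sqrt{d/\ell}$. Using (6.2), and (6.3) with $r=4$, we conclude that

$$|f^{(j)}(y_M)|\le C+Cb^{1-j}\ell^{-2}(1+d/\ell)^{-4}\qquad\text{in }\Omega,\quad j=0,1,2. \tag{6.8}$$

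By (2.5), it follows that

$$|y_M-Pu_M|\le Cd+Cb. \tag{6.9}$$

For the adjoint state we have $\varphi_M-\bar\varphi=G_{V_M}[y_M-\bar y+(\bar V-V_M)\bar\varphi]$. Considering $\{y_M-\bar y\le1\}$ and its complement separately, we get from (6.8)

$$|(\bar V-V_M)\bar\varphi|\le C|y_M-\bar y|+C\ell^{-1}(1+d/\ell)^{-3}.$$

Furthermore, $\|y_M-\bar y\|_{L^p(\Omega)}\le CMR^{(n-1)/p}\to0$. Hence (2.2) and (2.5) give

$$|\varphi_M-\bar\varphi|\le o(1)\,d+C\ell. \tag{6.10}$$

Fix $0\le\zeta\in C_c^\infty(\mathbb R^{n-1})$ with $\int\zeta^2=1$, and a number $T\ge1$. Let $v_M(x)=\zeta(x'/(T\ell))$ on $\Gamma\cap B_R$ and $v_M=0$ elsewhere. Put $z_M=S_{V_M}v_M$. The kernel bound gives

$$0\le z_M\le Pv_M\le C_T(1+d/\ell)(1+|x|/\ell)^{-n}. \tag{6.11}$$

We have $\ell^{1-n}\|v_M\|_2^2\to T^{n-1}$. Since $v_M/\|v_M\|_2\rightharpoonup0$ and $P$ is compact, $\|z_M\|_{L^2(\Omega)}=o(\|v_M\|_2)$.

*Step 4: passage to the half-space.* On $\Omega/\ell$ define

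$$\tilde Y_M(\xi)=\frac{y_M(\ell\xi)-M}b,\qquad \tilde\phi_M(\xi)=\frac{\varphi_M(\ell\xi)}\ell,\qquad \tilde Z_M(\xi)=z_M(\ell\xi).$$

By (6.6) and the choice of $R$, $N(1-\omega_R(\ell\xi))\to2\xi_n$ uniformly on bounded sets. By (6.4), $\ell/b\to0$. So (6.7), (6.9) and (6.10) imply

$$|\tilde Y_M+2\xi_n|+|\tilde\phi_M-a_0\xi_n|\le C+o(1)$$

on every bounded set, with $C$ independent of the set.

The rescaled equations are

$$\Delta\tilde Y_M=\frac{f(M+b\tilde Y_M)}{f(M)},\qquad \Delta\tilde Z_M=\tilde V_M\tilde Z_M,\qquad (-\Delta+\tilde V_M)\tilde\phi_M=\ell\,(y_M-y_d)(\ell\,\cdot),$$

where $\tilde V_M=f'(M+b\tilde Y_M)/f'(M)$. The last right-hand side has $L^p$ norm $O(\ell^{1-n/p})\to0$. On bounded parts of the boundary, $\tilde Y_M$, $\tilde Z_M$ and $\tilde\phi_M$ equal $U(\xi_1)$, $\zeta(\xi'/T)$ and $0$, respectively. The domains $\Omega/\ell$ converge locally to $\mathbb H$ in $C^{1,1}$. Interior and boundary Hölder estimates [8] therefore give subsequential limits, uniformly on bounded sets.

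By (6.2), these limits solve the corresponding problems in $\mathbb H$. The maximum principle for bounded functions in a half-space identifies them:

$$\tilde Y_M\to Y,\qquad \tilde\phi_M\to a_0\phi,\qquad \tilde Z_M\to Z_T.$$

Here $Z_T$ is the bounded solution of $\Delta w=e^Yw$ with boundary values $\zeta(\xi'/T)$. As the limits are unique, the whole family converges.

A change of variables gives

$$b\ell^{1-n}\int_\Omega\varphi_Mf''(y_M)z_M^2\,dx=\int_{\Omega/\ell}\tilde\phi_M\,b\ell^2f''(M+b\tilde Y_M)\,\tilde Z_M^2\,d\xi.$$

By (6.8), $b\ell^2|f''(y_M)|\le C(1+d/\ell)^{-2}$. Together with (6.10) and (6.11), this bounds the integrand on the right by $C_T(1+|\xi|)^{1-2n}$, which is integrable because $n\ge2$. Dominated convergence and (2.9) yield

$$\frac{J''(u_M)v_M^2}{\|v_M\|_2^2}=\Lambda+o(1)-\frac{a_0\kappa_T+o(1)}b,\qquad \kappa_T=T^{1-n}\int_{\mathbb H}\phi e^YZ_T^2. \tag{6.12}$$

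*Step 5: the choice of $T$.* For fixed $\xi$, apply the maximum principle to $Z_T-\zeta(\xi'/T)Z$. It bounds $|Z_T(\xi)-\zeta(\xi'/T)Z(\xi)|$ by the value at $\xi$ of the harmonic extension of $|\zeta(\cdot/T)-\zeta(\xi'/T)|$. As $T\to\infty$, this value tends to zero uniformly on each slab $0<\xi_n<S$.

Restrict the nonnegative integrand in $\kappa_T$ to $(T\operatorname{supp}\zeta)\times(0,S)$, average over the period in $\xi_1$, and then let $S\to\infty$. This gives

$$\liminf_{T\to\infty}\kappa_T\ge\langle\phi e^YZ^2\rangle>\kappa.$$

Fix $T$ with $\kappa_T>\kappa$. Since $1/b\to\gamma$, (6.12) gives $\lambda(u_M)\le\Lambda-\vartheta$ for all large $M$. $\square$

**Corollary 6.2.** *Assume (D1) and (D2). Suppose that $f'(t)>0$ for large $|t|$ and $f''(t)/f'(t)\to\pm\gamma_\pm$ as $t\to\pm\infty$, where $0<\gamma_\pm<\infty$. Then (1.2) holds for every $\bar u\in L^\infty(\Gamma)$.*

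*Proof.* The derivative $f'$ grows exponentially at both ends, so (D3) holds with these $\gamma_\pm$. For unit vectors $v_k\rightharpoonup v$, the right-hand side of (4.1) is at least

$$\lambda(\bar u)\|v\|_2^2+(\Lambda-\Theta)(1-\|v\|_2^2)+o(1).$$

This proves "$\ge$" in (1.2).

The left-hand side of (1.2) is at most $\lambda(\bar u)$, and $\lambda(\bar u)\le\Lambda$ because $S_{\bar V}$ is compact. This settles the case $\Theta=0$.

Let $\Theta>0$. Replacing $(f(t),y_d,u)$ by $(-f(-t),-y_d,-u)$ if necessary, we may assume that $\Theta=\gamma_+a(x_0)/4$ for some $x_0\in\Gamma$. By l'Hôpital's rule, (E) holds with $\gamma=\gamma_+$. Theorem 6.1 now gives "$\le$". $\square$

**Remark 6.3.** The odd function $f(t)=te^{t^2}$ satisfies (E) with $\gamma=\infty$. For this $f$, Theorem 6.1 shows that $\lambda$ is unbounded below on every ball $B_2(\bar u;\varepsilon)$, provided $\partial_\nu\bar\varphi\not\equiv0$. Theorem 3.1 still applies.

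## 7. Application. The Poisson–Boltzmann equation

Let $f=\sinh$, and let $\bar u\in L^\infty(\Gamma)$ satisfy

$$J'(\bar u)=0,\qquad J''(\bar u)v^2>0\quad\forall v\in L^2(\Gamma)\setminus\{0\}. \tag{7.1}$$

Since $J''(\bar u)$ is a compact perturbation of $\Lambda I$, we have $\lambda(\bar u)>0$.

For $\|\bar u\|_\infty<\beta\le\infty$, put $\mathcal K_\beta=\{u\in L^\infty(\Gamma):|u|\le\beta\}$. For these sets, all the cones $E^\tau_{\bar u}$ equal $L^2(\Gamma)$. By Theorem 3.1, (Q) and (I) hold on a ball whose radius is independent of $\beta$. The best radius for (C) is

$$r(\beta)=\sup\Big\{\varepsilon>0:\inf_{\mathcal K_\beta\cap B_2(\bar u;\varepsilon)}\lambda>0\Big\},$$

with $\sup\emptyset=0$. Theorem 1.1 says that $r(\beta)>0$ for finite $\beta$.

**Theorem 7.1.** *Assume (D1), $f=\sinh$ and (7.1).*

1. *$r(\infty)>0$ if and only if $\|\bar u\|_\infty<4$.*
2. *If $\|\bar u\|_\infty>4$, there are $c,C>0$ such that, for all sufficiently large finite $\beta$,*
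$$c\,\beta^{\frac{n+1}2}e^{-\frac{(n-1)\beta}4}\le r(\beta)\le C\,\beta^{\frac{n+1}2}e^{-\frac{(n-1)\beta}4}. \tag{7.2}$$

*Proof.* By (2.8), $a=-\Lambda\bar u$. Since $\gamma_\pm=1$, we get $\Theta=\Lambda\|\bar u\|_\infty/4$. The first assertion follows from Corollary 6.2.

Let $\|\bar u\|_\infty>4$. By symmetry, we may assume that $a(x_0)>4\Lambda$ for some $x_0$. Apply Theorem 6.1 with $\vartheta>\Lambda$ and $M=\beta-C$. Then $u_M\in\mathcal K_\beta$ and $\lambda(u_M)<0$, so (6.1) gives the upper bound in (7.2).

Suppose that the lower bound fails. Then there are $\beta_k\to\infty$, $\delta_k\downarrow0$ and $u_k\in\mathcal K_{\beta_k}$ such that

$$\lambda(u_k)\le1/k,\qquad \|u_k-\bar u\|_2\le\beta_kR_k^{(n-1)/2},\qquad R_k=\delta_k\beta_ke^{-\beta_k/2}.$$

We drop the index from $\beta_k$ and $R_k$, and put $\ell=R/\beta$.

Since $f(0)=0$, we have $|y_k|\le P|u_k|$. By (2.3), $P|u_k|\le\beta/2$ on $\{d\ge CR\}$. Applying (2.7) to $|u_k|/\beta$ gives

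$$|y_k|\le\beta-c\beta\min\{d/R,1\}.$$

With (4.2), this implies

$$|\varphi_k\sinh y_k|\le Cd\,e^\beta\big(e^{-cd/\ell}+e^{-c\beta}\big).$$

By (4.3), $\Sigma_k\subset\Omega_{C\beta^2R}$. Hence (2.4) and (2.5) give

$$|D_k(w)|\le Ce^\beta\big(\ell^2+e^{-c\beta}\beta^4R^2\big)\|w\|_2^2\le C\delta_k^2\|w\|_2^2.$$

Now (4.5) implies $\liminf_k\lambda(u_k)\ge\min\{\lambda(\bar u),\Lambda\}>0$, a contradiction. $\square$

Every amplitude occurs in Theorem 7.1, even for problems with a single stationary point.

**Example 7.2.** Let $\Omega$ be as in (D1), and let $\Lambda\ge4\|P\|^2$, where $\|P\|$ is the norm from $L^2(\Gamma)$ to $L^2(\Omega)$. Fix $c_*\in\mathbb R$. Let $\bar y$ be the state of $\bar u\equiv c_*$, and set

$$y_d=\bar y+\Lambda c_*(-\Delta+\bar V)\psi_\rho\in L^\infty(\Omega).$$

Then $\bar\varphi=-\Lambda c_*\psi_\rho$ and $\partial_\nu\bar\varphi=\Lambda\bar u$, so $J'(\bar u)=0$.

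Take any $u\in L^\infty(\Gamma)$, and put $v=u-\bar u$ and $V=f'(y_u)$. Split $\Omega$ into $\{P|v|\le m\}$ and $\{P|v|>m\}$, as in the proof of Theorem 3.1. Since $\psi_\rho\le\min\{d,\rho\}$,

$$\int_\Omega|\bar\varphi|\,|V-\bar V|\,|S_Vv|\le\Lambda|c_*|\Big(C_m\rho+\frac Cm\Big)\|v\|_2^2.$$

The constants are independent of $u$ and $\rho$. Choose first $m$ and then $\rho$ so that the right-hand side is at most $\frac\Lambda4\|v\|_2^2$. Then (3.3) gives

$$J'(u)(u-\bar u)\ge\frac\Lambda2\|u-\bar u\|_2^2\qquad\forall u\in L^\infty(\Gamma).$$

Thus $\bar u$ is the only stationary point on $L^\infty(\Gamma)$, quadratic growth holds globally, and (7.1) is satisfied. Nevertheless, if $|c_*|>4$, then $J$ is not convex on any ball $B_2(\bar u;\varepsilon)$.

**Remark 7.3.** If (7.1) holds and $\|\bar u\|_\infty>4$, the continuous function $t\mapsto\lambda(\bar u+t(u_M-\bar u))$ changes sign on $[0,1]$. So every $L^2$ ball around $\bar u$ contains a bounded control at which $J''$ has a nontrivial kernel and the Newton system is singular.

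The abstract hypotheses (A1) and (A2) of [6] imply (C). They therefore cannot both hold for $\mathcal K=L^\infty(\Gamma)$ when (7.1) holds and $\|\bar u\|_\infty\ge4$. In these cases Theorem 3.1 gives (Q) and (I) outside that framework.
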